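\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newcommand{\w}{\mathbf}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}

\title{Simba as a Clipped Gradient Method:\\ A Scalar Proof of its Linear Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simba is a bilevel preconditioned gradient method due to Tsipinakis and Parpas, who showed that, without momentum, it converges linearly on smooth strongly convex functions. Their proof treats the preconditioner as a generic positive definite matrix and needs two-sided bounds on its spectrum along the whole trajectory. Here we give a scalar proof that dispenses with these bounds. The restricted gradient is an eigenvector of the preconditioner, so each iteration is a clipped gradient step. The decrease guaranteed by such a step grows with the norm of the gradient, so a lower bound on this norm is all that is needed. The argument takes three displayed lines and recovers the original step-size, contraction factor and iteration count under weaker hypotheses.
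\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation*}
    \min_{\w{x}\in\R^n} f(\w{x}),
\end{equation*}
where $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz. Simba \cite{simba} restricts the gradient to a coarse space and preconditions it with the inverse square root of its own outer product, whose eigenvalues are first raised to a floor $m>0$. The main theorem of Tsipinakis and Parpas \cite[Theorem 3.4]{simba} says that every such step shrinks the optimality gap by a fixed factor. Their step-size, and the factor produced by their proof, are
\begin{equation}\label{eq:original}
    t_M:=\frac{\xi^2 m}{L\sqrt{M}\,\omega^4},
    \qquad
    \hat c_M:=1-\frac{\xi^4 m\mu}{\omega^4 ML}.
\end{equation}
Here $\xi$ and $\omega$ describe the restriction operator, and $M\ge m$ bounds the eigenvalues of all the preconditioners. Two things make that proof harder than it needs to be.

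\textbf{Difficulty I: Matrix estimates.}
The preconditioner is placed between $m\w{I}$ and $M\w{I}$, and this ordering is carried through the inverse square root and the prolongation. It then yields an upper bound on the length of the direction and a lower bound on a Newton-type decrement, which the step-size has to balance.

\textbf{Difficulty II: The uniform bound $M$.}
The step-size depends on $M$, while $M$ must bound the preconditioners along the trajectory generated by that step-size. In \cite{simba} the existence of $M$ is attributed to the Lipschitz continuity of $\nabla f$. Since $\nabla f$ is unbounded, a complete argument along these lines must also show that the iterates remain in a bounded set.

In this work we remove both difficulties. The first disappears because the preconditioner is applied only to one of its own eigenvectors, on which it acts as an explicit number. The second disappears because, once this number is known, one sees that a larger gradient can only improve the guaranteed decrease.

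\subsection{Related Work}

The closest work is \cite{simba}, which contains the only earlier proof of the theorem that we know of. That proof resembles the decrement-based analysis of multilevel Newton methods by Ho, Ko\v{c}vara and Parpas \cite{ho}, where the spectral bounds come from an assumption on the Hessian. Like \cite{simba}, we combine a decrease estimate with the inequality of Polyak \cite{polyak}. The short form of this argument for gradient and coordinate descent is given by Karimi, Nutini and Schmidt \cite{karimi}.

The idea of evaluating an outer-product preconditioner on the gradient that defines it is also known. Bernstein and Newhouse \cite{bernstein} use it to show that Shampoo without accumulation replaces a gradient matrix by its polar factor. Our identity \eqref{eq:clip} is a rank-one version of that computation, in which the eigenvalue floor turns normalization into clipping. Decrease estimates such as \eqref{eq:decrease} are standard for clipped gradient descent in the full space, which is analyzed by Zhang et al.\ \cite{zhang} and by Koloskova, Hendrikx and Stich \cite{koloskova}. Yang et al.\ \cite{yang} study normalized steps under Polyak-type inequalities. We borrow ideas from these papers but use none of their theorems.

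\subsection{Contributions}

Our contribution is to recognize the iteration analyzed in \cite{simba} as clipped gradient descent in a subspace, and to draw from this a shorter, self-contained proof of the theorem. The proof has no matrix ordering, no decrement and no upper bound on the gradients. It gives linear convergence with step-size $t_M$ for \emph{every} $M\ge m$. It gives the factor $\hat c_M$ as soon as $M$ bounds the \emph{first} preconditioner, a condition that does not involve the step-size. The result on fine steps \cite[Theorem 3.5]{simba} becomes a special case.

\section{Description of the Algorithm}

We recall the method in the form analyzed in \cite{simba}, that is, with exact gradients and no momentum. Throughout, $\|\cdot\|$ is the Euclidean norm or the operator norm it induces.

At iteration $k$, a restriction operator $\w{R}_k\in\R^{n_\ell\times n}$, with $n_\ell\le n$, maps to the coarse space, and a prolongation operator $\w{P}_k=\w{R}_k^T$ maps back. The restricted gradient and its outer product are
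\begin{equation*}
    \w{h}_k:=\w{R}_k\nabla f(\w{x}_k),\qquad \w{Q}_{\ell,k}:=\w{h}_k\w{h}_k^T .
\end{equation*}
Fix $m>0$ and $r<n_\ell$. Let $\lambda_1\ge\dots\ge\lambda_{r+1}$ be the leading eigenvalues of $\w{Q}_{\ell,k}$, with orthonormal eigenvectors $\w{u}_1,\dots,\w{u}_{r+1}$, and put $a_i:=1/\sqrt{\max\{m,\lambda_i\}}$. The modified inverse square root \cite[equation (6)]{simba} is
\begin{equation}\label{eq:Q}
    \w{Q}_{\ell,k}^{-\frac12}:=a_{r+1}\w{I}+\sum_{i=1}^{r}(a_i-a_{r+1})\,\w{u}_i\w{u}_i^T ,
\end{equation}
and the coarse step with step-size $t$ is
\begin{equation}\label{eq:step}
    \w{x}_{k+1}=\w{x}_k+t\,\hat{\w{d}}_k,\qquad
    \hat{\w{d}}_k:=-\w{P}_k\w{Q}_{\ell,k}^{-\frac12}\w{h}_k .
\end{equation}
In practice the eigenpairs come from a randomized SVD \cite{halko}. This changes nothing here. For a Gaussian test matrix $\w{\Omega}$, the sketch $\w{h}_k(\w{h}_k^T\w{\Omega})$ almost surely has the same range as $\w{Q}_{\ell,k}$, and the decomposition is then exact.

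\section{Convergence Analysis}

We first list the assumptions, then treat coarse steps, and finally specialize to fine steps.

\begin{assumption}\label{ass:f}
The function $f:\R^n\to\R$ is differentiable and, for some $0<\mu<L$ and all $\w{x},\w{v}\in\R^n$,
\begin{equation*}
    \|\nabla f(\w{x}+\w{v})-\nabla f(\w{x})\|\le L\|\w{v}\|,
    \qquad
    f(\w{x}+\w{v})\ge f(\w{x})+\langle\nabla f(\w{x}),\w{v}\rangle+\frac{\mu}{2}\|\w{v}\|^2 .
\end{equation*}
\end{assumption}

\begin{assumption}\label{ass:P}
For some $\omega>0$ and all $k$, we have $\w{P}_k=\w{R}_k^T$ and $\|\w{R}_k\|\le\omega$.
\end{assumption}

\begin{assumption}\label{ass:coarse}
For some $\xi\in(0,\omega]$ and all $k$, we have $\|\w{h}_k\|\ge\xi\|\nabla f(\w{x}_k)\|$.
\end{assumption}

These follow from Assumptions 3.1--3.3 of \cite{simba}. We do not need the further conditions imposed there, namely that $\w{P}_k$ has full rank, that $\xi<1$, and that $\|\w{h}_k\|$ exceeds a fixed $e>0$.

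Let $\w{x}^*$ be the minimizer of $f$ and write $\Delta_k:=f(\w{x}_k)-f(\w{x}^*)$. We suppose $\Delta_0>0$, since otherwise the iterates stay at $\w{x}^*$. Assumption \ref{ass:f} enters through two textbook inequalities, which the original proof uses as well:
\begin{align}
    f(\w{x}+\w{v})&\le f(\w{x})+\langle\nabla f(\w{x}),\w{v}\rangle+\frac L2\|\w{v}\|^2, \label{eq:smooth}\\
    \|\nabla f(\w{x})\|^2&\ge 2\mu\,\bigl(f(\w{x})-f(\w{x}^*)\bigr). \label{eq:pl}
\end{align}
For \eqref{eq:smooth}, integrate $\langle\nabla f(\w{x}+\tau\w{v})-\nabla f(\w{x}),\w{v}\rangle\le L\tau\|\w{v}\|^2$ over $\tau\in[0,1]$. For \eqref{eq:pl}, minimize both sides of the strong convexity inequality over $\w{v}$.

\begin{theorem}\label{thm:coarse}
Under Assumptions \ref{ass:f}--\ref{ass:coarse}, run \eqref{eq:step} with $0<t\le\sqrt m/(L\omega^2)$, and set
\begin{equation*}
    \hat c:=1-\frac{\mu\xi^2t}{\sqrt{\max\{m,\,2\mu\xi^2\Delta_0\}}}.
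\end{equation*}
Then $\hat c\in(0,1)$ and
\begin{equation*}
    f(\w{x}_{k+1})-f(\w{x}^*)\le\hat c\,\bigl(f(\w{x}_k)-f(\w{x}^*)\bigr)\qquad\text{for all }k\ge0 .
\end{equation*}
For every $\epsilon>0$, we have $\Delta_k\le\epsilon$ once $k\ge\hat K:=\log(\Delta_0/\epsilon)/\log(1/\hat c)$.

In particular, this holds for the step-size $t=t_M$ of \eqref{eq:original} with any $M\ge m$. If also $M\ge\|\w{h}_0\|^2=\|\w{Q}_{\ell,0}\|$, then $\hat c\le\hat c_M$.
\end{theorem}

\begin{proof}
Since $\w{Q}_{\ell,k}=\w{h}_k\w{h}_k^T$, we have $\lambda_1=\|\w{h}_k\|^2$ and $\w{h}_k$ is a multiple of $\w{u}_1$. The matrix \eqref{eq:Q} therefore multiplies $\w{h}_k$ by $a_1$, and the step is
\begin{equation}\label{eq:clip}
    \w{x}_{k+1}=\w{x}_k-\alpha_k\w{R}_k^T\w{h}_k,
    \qquad
    \alpha_k:=\frac{t}{\sqrt{\max\{m,\|\w{h}_k\|^2\}}}\le\frac{1}{L\omega^2}.
\end{equation}
As $\langle\nabla f(\w{x}_k),\w{R}_k^T\w{h}_k\rangle=\|\w{h}_k\|^2$, inequality \eqref{eq:smooth} gives
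\begin{equation}\label{eq:decrease}
    \Delta_k-\Delta_{k+1}
    \ge\alpha_k\Bigl(1-\frac{L\omega^2\alpha_k}{2}\Bigr)\|\w{h}_k\|^2
    \ge\frac t2\cdot\frac{\|\w{h}_k\|^2}{\sqrt{\max\{m,\|\w{h}_k\|^2\}}}.
\end{equation}
In particular $\Delta_k\le\Delta_0$ for all $k$. The last fraction equals $\min\{s/\sqrt m,\sqrt s\}$ at $s=\|\w{h}_k\|^2$, so it increases with $s$. By Assumption \ref{ass:coarse} and \eqref{eq:pl} we have $\|\w{h}_k\|^2\ge2\mu\xi^2\Delta_k$, and hence
\begin{equation}\label{eq:rate}
    \Delta_k-\Delta_{k+1}
    \ge\frac{\mu\xi^2t\,\Delta_k}{\sqrt{\max\{m,\,2\mu\xi^2\Delta_k\}}}
    \ge(1-\hat c)\,\Delta_k .
\end{equation}
This is the contraction. Further, $0<1-\hat c\le\mu\xi^2/(L\omega^2)<1$, and $\Delta_k\le\hat c^{\,k}\Delta_0\le\epsilon$ for $k\ge\hat K$.

Finally, $t_M\le\sqrt m/(L\omega^2)$ because $\xi\le\omega$ and $m\le M$. If also $M\ge\|\w{h}_0\|^2$, then $M\ge\max\{m,2\mu\xi^2\Delta_0\}$, so $1-\hat c\ge\mu\xi^2t_M/\sqrt M=1-\hat c_M$.
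\end{proof}

The constant $M$ of \cite{simba} is used there to bound the preconditioner at every step, the step from $\w{x}_0$ included. Theorem \ref{thm:coarse} thus contains \cite[Theorem 3.4]{simba}, together with the explicit factor from its proof. If such a uniform bound is taken for granted, as it is there, then $\alpha_k\ge t_M/\sqrt M$ and \eqref{eq:decrease}--\eqref{eq:rate} shorten to
\begin{equation*}
    \Delta_k-\Delta_{k+1}\ge\frac{\alpha_k}{2}\|\w{h}_k\|^2\ge\frac{t_M}{\sqrt M}\,\mu\xi^2\Delta_k=(1-\hat c_M)\,\Delta_k .
\end{equation*}

The factor $\hat c$ does not depend on which operators $\w{R}_k$ are used. If they are random and satisfy the assumptions almost surely, taking expectations gives $\mathbb{E}[\Delta_k]\le\hat c^{\,k}\Delta_0$, as in \cite{simba}. A fine step is the step \eqref{eq:step} with $\w{R}_k=\w{I}_n$, so it needs no separate analysis.

\begin{theorem}\label{thm:fine}
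Under Assumption \ref{ass:f}, take only fine steps, with $t=m/(L\sqrt M)$ and $M\ge\max\{m,\|\nabla f(\w{x}_0)\|^2\}$. Then $\Delta_{k+1}\le c\,\Delta_k$ for all $k$, where $c:=1-m\mu/(ML)\in(0,1)$, and $\Delta_k\le\epsilon$ once $k\ge\log(\Delta_0/\epsilon)/\log(1/c)$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:coarse} with $\w{R}_k=\w{I}_n$ and $\xi=\omega=1$.
\end{proof}

\section{Conclusions}

In the setting of its convergence theorem, Simba clips the restricted gradient at length $\sqrt m$ and steps along the prolongation of the result. Its linear rate then follows from two textbook inequalities and the monotonicity of one scalar function, with no control of the preconditioners along the trajectory. Like the original theorem, ours does not cover momentum or mini-batch gradients.

\appendix

\section{Extra Results for Matrix Parameters}

The theorem of \cite{simba} is stated for vectors, but the implementation also handles parameters in $\R^{q\times d}$. There $\w{h}_k\in\R^{n_\ell\times d}$ can have rank above one, and \eqref{eq:clip} can fail. We check that \eqref{eq:decrease} survives, so the shorter proof loses nothing in this setting. This appendix is not used above.

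Give parameters and gradients the Frobenius inner product and norm, and write $\w{A}$ for the matrix \eqref{eq:Q}. The eigenvalues of $\w{h}_k\w{h}_k^T$ are at most its trace $\|\w{h}_k\|^2$, so those of the symmetric matrix $\w{A}$ lie between $1/\sqrt{\max\{m,\|\w{h}_k\|^2\}}$ and $1/\sqrt m$. Hence $\|\w{A}\w{h}_k\|^2\le\langle\w{h}_k,\w{A}\w{h}_k\rangle/\sqrt m$. For $t\le\sqrt m/(L\omega^2)$, inequality \eqref{eq:smooth} now gives
\begin{equation*}
    \Delta_k-\Delta_{k+1}
    \ge t\langle\w{h}_k,\w{A}\w{h}_k\rangle-\frac{L\omega^2t^2}{2}\|\w{A}\w{h}_k\|^2
    \ge\frac t2\langle\w{h}_k,\w{A}\w{h}_k\rangle
    \ge\frac t2\cdot\frac{\|\w{h}_k\|^2}{\sqrt{\max\{m,\|\w{h}_k\|^2\}}}.
\end{equation*}
This is the conclusion of \eqref{eq:decrease}, and the rest of the proof of Theorem \ref{thm:coarse} is unchanged, with the condition $M\ge\|\w{h}_0\|^2$ read in the Frobenius norm. If instead $M\ge m$ bounds the eigenvalues of every $\w{Q}_{\ell,k}$, then $\langle\w{h}_k,\w{A}\w{h}_k\rangle\ge\|\w{h}_k\|^2/\sqrt M\ge2\mu\xi^2\Delta_k/\sqrt M$, and the step-size $t_M$ again gives the factor $\hat c_M$.

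\end{document}
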